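\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp convergence rates for gradient descent in the training\\ of artificial neural networks for constant target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

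\begin{abstract}
Cheridito, Jentzen, Riekert, and Rossmannek proved that gradient descent drives the risk of a rectified network with one input and one hidden layer to zero when the target function is constant. We determine the worst-case speed of this convergence, jointly in the number of steps $n$, the learning rate $\gamma$, and the width $H\ge 2$. Consider initializations in a fixed ball at which no output weight exceeds the norm of the inner parameters of its neuron. The latter can always be arranged without changing the function that the network represents. With $t=\gamma n$, the largest risk after $n$ steps equals $\min\{t^{-1},H^{8/5}t^{-7/5}\}$ up to constant factors. The iterates converge to a global minimizer, and their largest distance from the limit equals $\min\{1,H^{4/5}t^{-1/5}\}$ up to constant factors. For gradient flow the same laws hold without the condition on the output weights. The upper bounds come from a global \L ojasiewicz inequality with optimal exponent and optimal dependence on the width. The lower bounds come from Brouwer's fixed point theorem.
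\end{abstract}

\tableofcontents

\section{Introduction}

Few results guarantee that gradient descent (GD) minimizes the true risk of an artificial neural network (ANN) of arbitrary width, and fewer still say how long this takes. A basic guarantee is due to Cheridito, Jentzen, Riekert, and Rossmannek \cite[Theorem 4.4]{CJRR}. They consider rectified ANNs with one hidden layer, uniformly distributed inputs on $[0,1]$, and a constant target function. Under an explicit bound on the learning rate, they show that GD stays bounded and that its risks are summable, and hence tend to zero. For gradient flow (GF) they obtain the rate $O(1/t)$; see \cite[Theorem 3.7]{CJRR}.

This result has been extended in several directions. We refer to \cite{JRsgd} for stochastic GD and multi-dimensional inputs, to \cite{HJPRS} for deep ANNs, and to \cite{JRpl,JRexist} for GD with many random initializations and more general target functions. For piecewise polynomial data, Eberle, Jentzen, Riekert, and Weiss \cite[Theorem 1.2]{EJRW} show that non-divergent GF trajectories converge at a polynomial rate. Their \L ojasiewicz inequality comes from semialgebraic geometry, and neither its exponent nor its constant is identified. For Gaussian inputs and networks without biases and with fixed output weights, we refer to \cite{ZGJ,XD} for explicit gradient inequalities. In particular, Xu and Du \cite{XD} find the rate $t^{-3}$ for learning a single neuron from a random initialization.

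In this article we determine the exact worst-case rate in the setting of \cite{CJRR}, including its dependence on the width. The following theorem summarizes our results on GD.

\begin{theorem}\label{thm:intro}
There is a universal constant $C\in[1,\infty)$ with the following property. Let $H\in\N$ and $\alpha\in\R$. For $\theta=(w,b,v,c)\in\R^H\times\R^H\times\R^H\times\R$ let
\begin{gather*}
\cL(\theta)=\int_0^1\Bigl(c+\sum_{j=1}^H v_j\max\{w_jx+b_j,0\}-\alpha\Bigr)^2\dd x,\\
V(\theta)=\norm{w}^2+\norm{b}^2+\norm{v}^2+2(c-\alpha)^2,
\end{gather*}
and let $\cG$ be the generalized gradient of $\cL$ from \cite{CJRR}, given in \eqref{eq:G} below. For $M\ge1$ and $t>0$ let
\[
\cD_M=\bigl\{\theta\colon V(\theta)\le M\text{ and }v_j^2\le w_j^2+b_j^2\text{ for all }j\bigr\},\qquad
\delta(t)=\min\bigl\{1,(H^4/t)^{1/5}\bigr\}.
\]
Let $\gamma>0$ and, for $\Theta_0\in\R^{3H+1}$, define $\Theta_{n+1}=\Theta_n-\gamma\cG(\Theta_n)$, $n\in\N_0$.
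\begin{enumerate}[(i)]
\item If $\gamma(1+\frac23V(\Theta_0))<1$, then $\sup_n\norm{\Theta_n}<\infty$ and $\sum_n\cL(\Theta_n)<\infty$.
\item If $M\ge1$, $\Theta_0\in\cD_M$, and $\gamma\le(4V(\Theta_0)+2)^{-1}$, then $\cL(\Theta_n)$ is non-increasing, $\Theta_n$ converges to a point $\Theta_\infty$ with $\cL(\Theta_\infty)=0$, and for all $n\in\N$
\[
\cL(\Theta_n)\le CM^3\,\frac{\delta(\gamma n)^2}{\gamma n},\qquad \norm{\Theta_n-\Theta_\infty}\le CM^3\,\delta(\gamma n).
\]
\item If $H\ge2$ and $\gamma\le\frac16$, then for every $n\ge1/\gamma$ there is $\Theta_0\in\cD_1$ such that
\[
\cL(\Theta_n)\ge C^{-1}\,\frac{\delta(\gamma n)^2}{\gamma n},\qquad \norm{\Theta_n-\Theta_\infty}\ge C^{-1}\,\delta(\gamma n).
\]
\end{enumerate}
\end{theorem}

Items (i), (ii), and (iii) follow from Lemma~\ref{lem:lyap}, Theorem~\ref{thm:gd}, and Theorem~\ref{thm:lower}, respectively.

Items (ii) and (iii) show that the worst-case risk has two regimes. Up to time $t=\gamma n\approx H^4$ it is of order $1/t$, so no faster rate holds uniformly in the width. Afterwards it is of order $H^{8/5}t^{-7/5}$. For small $\varepsilon>0$, the number of steps needed to reach risk $\varepsilon$ from every point of $\cD_1$ is therefore of order $\gamma^{-1}\min\{\varepsilon^{-1},H^{8/7}\varepsilon^{-5/7}\}$. As usual in worst-case analysis, the initialization in item (iii) depends on $n$. We do not claim that the power of $M$ is optimal.

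The Lyapunov function of \cite{CJRR} equals $V+2\alpha^2$, and \cite[Theorem 4.4]{CJRR} assumes that $\gamma\le(4V(\Theta_0)+8\alpha^2+2)^{-1}$. Thus item (i) contains that theorem, and item (ii) admits all of its learning rates. Item (i) is only a more careful form of the argument in \cite{CJRR}. The new content lies in items (ii) and (iii).

The condition $v_j^2\le w_j^2+b_j^2$ covers balanced initializations and initializations with vanishing output weights. It does not restrict the initial function. Indeed, a neuron that violates it can be replaced by $(\lambda w_j,\lambda b_j,v_j/\lambda)$ with $\lambda^4=v_j^2/(w_j^2+b_j^2)$, or by $(0,0,0)$ if $w_j=b_j=0$. This preserves the function represented by the ANN and decreases $V$. For GF the condition is not needed (Theorem~\ref{thm:gf}). For GD from an arbitrary initialization we obtain the rates $n^{-7/5}$ and $n^{-1/5}$ unless some pair $(w_j,b_j)$ accumulates at the origin (Corollary~\ref{cor:general}). We leave open whether they hold in this remaining case.

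We now describe the proofs. The upper bounds rest on the inequality
\begin{equation}\label{eq:introloj}
\cL(\theta)^{6/7}\le 13\,\max\{V(\theta),1\}\,H^{4/7}\,\norm{\cG(\theta)},
\end{equation}
which holds at every $\theta$, including the points where $\cL$ is not differentiable. To prove it, we split $[0,1]$ according to the slope of the ANN. The steep part is short, and it is controlled by an identity of Pohozaev type, obtained by translating kinks. On the remaining part the slope can be reproduced by a network with the same kinks and small weights. We construct this network by a layer-cake decomposition and use it as a test direction for the gradient. Testing the gradient against a short direction is also the strategy of \cite{XD}, which builds on \cite{ZGJ}. The passage from \eqref{eq:introloj} to rates is the classical argument of \L ojasiewicz \cite{Loj}; see \cite{AMA,AB} for discrete versions. The conservation of $w_j^2+b_j^2-v_j^2$ along GF is well known \cite{DHL}, and the cone on which these quantities are nonnegative was used in a mean-field setting in \cite{Woj}.

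For the lower bounds we use that $\Theta_0\mapsto\Theta_\infty$ is a continuous retraction onto the set of global minimizers. For analytic gradient flows this observation also goes back to \cite{Loj}. We construct a topological ball of ANNs with very small risk whose boundary consists of global minimizers. Brouwer's theorem forces the retraction to move some point of this ball a long way. Since the risk there is small, GD needs a long time to cover this distance.

Section~\ref{sec:risk} introduces the framework and proves \eqref{eq:introloj}. Sections~\ref{sec:gf} and~\ref{sec:gd} derive the upper bounds for GF and GD, respectively. Section~\ref{sec:lower} contains the lower bounds and shows that \eqref{eq:introloj} is optimal.

\section{Gradient inequalities for the risk function}\label{sec:risk}

The main result of this section is Theorem~\ref{thm:loj}. Its two ingredients are the pointwise estimates in Lemma~\ref{lem:pointwise} and the truncation result in Lemma~\ref{lem:trunc}.

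\subsection{Mathematical framework}

\begin{setting}\label{set}
Let $H\in\N$ and $\alpha\in\R$, and let $\cL$, $V$, $\cD_M$, and $\delta$ be as in Theorem~\ref{thm:intro}. Write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\norm{\cdot}_\infty$ for the supremum norm on $[0,1]$, $\sigma(y)=\max\{y,0\}$, and $\bar x=(x,1)$. For $\theta=(w,b,v,c)\in\R^{3H+1}$ and $j\in\{1,\dots,H\}$ let $u_j=(w_j,b_j)$ and
\begin{gather*}
r(x)=c-\alpha+\sum_{i=1}^Hv_i\,\sigma(\langle u_i,\bar x\rangle),\\
I_j=\{x\in[0,1]\colon\langle u_j,\bar x\rangle>0\},\qquad g_j=\int_{I_j}r(x)\,\bar x\dd x\in\R^2 .
\end{gather*}
Let $\cG(\theta)\in\R^{3H+1}$ have the components
\begin{equation}\label{eq:G}
\cG^u_j=(\cG^w_j,\cG^b_j)=2v_jg_j,\qquad \cG^v_j=2\langle u_j,g_j\rangle,\qquad \cG^c=2\int_0^1r(x)\dd x .
\end{equation}
\end{setting}

In \cite{CJRR} the function $\cG$ is defined as a limit of gradients of smoothed risks, and \cite[Proposition 2.3]{CJRR} shows that this limit is \eqref{eq:G}. We omit the argument $\theta$ when it is clear from the context. Integrals of functions of $x$ without stated limits are over $[0,1]$.

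\begin{lemma}\label{lem:basic}
In Setting~\ref{set}, every $\theta\in\R^{3H+1}$ satisfies
\begin{enumerate}[(i)]
\item $\sum_j\langle u_j,\cG^u_j\rangle+(c-\alpha)\cG^c=\sum_jv_j\cG^v_j+(c-\alpha)\cG^c=2\cL$,
\item $\norm{g_j}^2\le\frac43\cL$ for all $j$, and $\norm{\cG}^2+|\cG^c|^2\le8(1+\frac23V)\cL$,
\item $\norm{r}_\infty\le\frac9{50}(4V+1)$.
\end{enumerate}
Moreover, the restriction of $\cG$ to $\cD_M$ is continuous for every $M\ge1$.
\end{lemma}

\begin{proof}
Item (i), which is \cite[Proposition 2.14]{CJRR}, follows from $\langle u_j,g_j\rangle=\int r\,\sigma(\langle u_j,\bar x\rangle)$. Since $\int\norm{\bar x}^2=\frac43$, the Cauchy--Schwarz inequality gives $\norm{g_j}^2\le\frac43\cL$ and $|\cG^c|^2\le4\cL$. Together with $\norm{\cG_j^u}^2+|\cG_j^v|^2\le4\norm{g_j}^2(\norm{u_j}^2+v_j^2)$ this proves (ii). For (iii), combine
\[
\norm r_\infty\le|c-\alpha|+2^{-1/2}\textstyle\sum_j(\norm{u_j}^2+v_j^2)
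\]
with $2^{-1/2}\le\frac{18}{25}$ and $|y|\le\frac{36}{25}y^2+\frac9{50}$. Finally, $g_j$ is locally bounded, and by dominated convergence it is continuous where $u_j\ne0$. At points of $\cD_M$ with $u_j=0$ we also have $v_j=0$. Hence \eqref{eq:G} is continuous on $\cD_M$.
\end{proof}

\subsection{Pointwise estimates for the residual}

Call neuron $j$ \emph{active} if $I_j\ne\varnothing$. In this case $I_j$ agrees, up to its endpoints, either with $(q_j,1)$ for some $q_j\in[0,1)$ or with $(0,q_j)$ for some $q_j\in(0,1)$. We call $j$ a \emph{right} neuron in the first case and a \emph{left} neuron in the second. Put
\[
s_j=v_jw_j,\qquad T(x)=\int_x^1r(y)\dd y .
\]
Then $r'=\sum_js_j\one_{I_j}$ almost everywhere, and $\cG^c=2T(0)$.

\begin{lemma}\label{lem:pointwise}
In Setting~\ref{set}, let $M\ge1$ and $V(\theta)\le M$. Then $\norm r_\infty^2\le2M\norm\cG$, and $|r'T|\le2M\norm{\cG}$ almost everywhere on $[0,1]$.
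\end{lemma}

\begin{proof}
By \eqref{eq:G} we have $\sum_jw_j\cG_j^w=2\int xrr'=r(1)^2-\cL$. Lemma~\ref{lem:basic}(i) therefore yields
\[
r(1)^2=\textstyle\sum_jw_j\cG^w_j+\frac12\sum_jv_j\cG^v_j+\frac12(c-\alpha)\cG^c .
\]
For every $A\subseteq\{1,\dots,H\}$ and every $\kappa$ with $|\kappa|\le M/2$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:P}
\Bigl|r(1)^2-\sum_{j\in A}w_j\cG^b_j+\kappa\cG^c\Bigr|
\le\bigl(2\norm w^2+\tfrac14\norm v^2+\tfrac12(c-\alpha)^2+2\kappa^2\bigr)^{1/2}\norm\cG\le2M\norm\cG .
\end{equation}

Let $x\in(0,1)$ differ from all $q_j$. Let $A$ be the set of active neurons with $q_j>x$, and let $\kappa$ be the sum of $s_j$ over the left neurons in $A$. Then $|\kappa|\le\sum_j|v_jw_j|\le M/2$. The indicator $\one_{I_j}$ is constant on $(0,x]$ if $j\in A$, and constant on $[x,1)$ if $j\notin A$. Hence, for almost every $y$,
\[
\sum_{j\in A}s_j\one_{I_j}(y)=\kappa+\bigl(r'(y)-r'(x)\bigr)\one_{(x,1)}(y).
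\]
Multiplying by $2r(y)$ and integrating, we obtain
\[
\sum_{j\in A}w_j\cG_j^b=\kappa\cG^c+r(1)^2-r(x)^2-2r'(x)T(x).
\]
Thus \eqref{eq:P} shows that
\begin{equation}\label{eq:poh}
|r(x)^2+2r'(x)T(x)|\le2M\norm\cG .
\end{equation}

Let $x_0$ be a point at which $|r|$ is maximal. If $x_0=1$, then \eqref{eq:P} with $A=\varnothing$ and $\kappa=0$ gives $r(x_0)^2\le2M\norm\cG$. If $x_0=0$, take $A=\{1,\dots,H\}$ and $\kappa=0$ instead, and use $\sum_jw_j\cG_j^b=r(1)^2-r(0)^2$. If $0<x_0<1$, then $r'(x_0-)\,r'(x_0+)\le0$. So one of the two numbers $r'(x_0\pm)T(x_0)$ is nonnegative, and the corresponding one-sided limit in \eqref{eq:poh} gives the same bound. This proves the first claim. The second follows from the first and \eqref{eq:poh}.
\end{proof}

\subsection{Truncation of slopes}

The next lemma shrinks the neurons so that their total weight is $O(H\Lambda)$ while all slopes of size at most $\Lambda$ are preserved. Cutting off $r'$ at $\pm\Lambda$ does not suffice, because the slopes that given neurons can realize satisfy a linear constraint.

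\begin{lemma}\label{lem:trunc}
In Setting~\ref{set}, let $\theta\in\R^{3H+1}$ and $\Lambda>0$. Then there are $\lambda_1,\dots,\lambda_H\in[0,1]$ such that $\varphi=\sum_j\lambda_js_j\one_{I_j}$ satisfies
\[
|r'-\varphi|\le|r'|\,\one_{\{|r'|>\Lambda\}}\quad\text{almost everywhere},\qquad \sum_{j=1}^H\lambda_j|s_j|\le8H\Lambda .
\]
\end{lemma}

\begin{proof}
Put $\lambda_j=0$ for inactive neurons. Relabel the active neurons as $1,\dots,k$ so that $q_1\le\dots\le q_k$, and put $q_0=0$ and $q_{k+1}=1$. For $z\in\R^k$ and $i\in\{0,\dots,k\}$ let
\[
P_i(z)=\sum_{j\le i,\ j\text{ right}}z_j+\sum_{j>i,\ j\text{ left}}z_j .
\]
Then $\sum_jz_j\one_{I_j}=P_i(z)$ on the possibly empty interval $(q_i,q_{i+1})$. The increment $P_j(z)-P_{j-1}(z)$ equals $z_j$ for right neurons and $-z_j$ for left neurons. Consequently, $y=(y_0,\dots,y_k)$ lies in the range of $P$ if and only if
\[
Q(y):=y_0+\sum_{j\text{ left}}(y_j-y_{j-1})=0 .
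\]

Let $p=P(s_1,\dots,s_k)$. A \emph{layer} is a pair $(t,R)$, where $t\in\R\setminus\{0\}$ and $R$ is a maximal nonempty block of consecutive indices in $\{i\colon p_i/t>1\}$. Let $\mu$ be the finite measure on layers given by Lebesgue measure in $t$ and counting measure in $R$. Put $\chi(t,R)=\sgn(t)\one_R\in\R^{k+1}$. Then $p=\int\chi\dd\mu$, and each $\chi=\chi(t,R)$ has the following properties.
\begin{enumerate}[(a)]
\item If $\chi_i\neq0$, then $\chi_i$ has the sign of $p_i$.
\item If $\chi_j-\chi_{j-1}\ne0$, then it has the sign of $p_j-p_{j-1}$, by the maximality of $R$.
\item We have $\sum_{j=1}^k|\chi_j-\chi_{j-1}|\le2$ and $Q(\chi)\in\{-1,0,1\}$. Indeed, the lower end of $R$ contributes $0$ or $1$ to $Q(\one_R)$, and the upper end contributes $0$ or $-1$.
\end{enumerate}

Let $E$ be the set of layers with $|t|\le\Lambda$, and let $\kappa=\int_EQ(\chi)\dd\mu$. Then
\[
|\kappa|\le\mu(E)\le\textstyle\sum_{i=0}^k\min\{|p_i|,\Lambda\}\le2H\Lambda .
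\]
If $\kappa=0$, put $\omega=\one_E$. Otherwise, let $F$ be the set of layers outside $E$ with $Q(\chi)=-\sgn\kappa$. Since $Q(p)=0$, the integral of $Q(\chi)$ over the complement of $E$ is $-\kappa$. By (c) this implies $\mu(F)\ge|\kappa|$, and we put $\omega=\one_E+|\kappa|\mu(F)^{-1}\one_F$. In both cases $0\le\omega\le1$ and $\int\omega\dd\mu\le4H\Lambda$, and the vector $\tilde p=\int\omega\chi\dd\mu$ satisfies $Q(\tilde p)=0$.

Hence $\tilde p=P(z)$ for some $z\in\R^k$. By (b), each increment of $\tilde p$ lies between $0$ and the corresponding increment of $p$. So $z_j=\lambda_js_j$ with $\lambda_j\in[0,1]$, and (c) gives $\sum_j|z_j|\le8H\Lambda$. By (a), $\tilde p_i$ lies between $0$ and $p_i$. If $|p_i|\le\Lambda$, then every layer whose block contains $i$ belongs to $E$, so $\tilde p_i=p_i$. Since $r'=p_i$ and $\varphi=\tilde p_i$ on $(q_i,q_{i+1})$, the lemma follows.
\end{proof}

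\subsection{A global \L ojasiewicz inequality}

\begin{theorem}\label{thm:loj}
In Setting~\ref{set}, let $M\ge1$ and $V(\theta)\le M$. Then
\[
\cL(\theta)^{6/7}\le13MH^{4/7}\norm{\cG(\theta)} .
\]
\end{theorem}

\begin{proof}
We may assume $\cL>0$. Put $D=(H^4\cL)^{1/7}$ and $\Lambda=D^2/H$, and take $\lambda_j$ and $\varphi$ from Lemma~\ref{lem:trunc}. We have to show that $\cL\le13MD\norm\cG$.

Define a vector $X\in\R^{3H+1}$ and, for each active neuron $j$, a function $\psi_j$ by
\begin{align*}
X^v_j&=\lambda_jv_j, & \psi_j(x)&=\lambda_jv_j\,\sigma(\langle u_j,\bar x\rangle) &&\text{if }|v_j|\le|w_j|,\\
X^u_j&=\lambda_jw_j\,(1,-q_j), & \psi_j(x)&=\lambda_js_j\,(x-q_j)\one_{I_j}(x) &&\text{if }|v_j|>|w_j|.
\end{align*}
All other components of $X$ are zero. The function $\psi=\sum_j\psi_j$ is Lipschitz continuous on $(0,1)$, and we extend it continuously to $[0,1]$. It satisfies $\psi'=\varphi$ almost everywhere, and $\langle X,\cG\rangle=2\int r\psi$ by \eqref{eq:G}. Moreover,
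\[
\norm X^2\le2\sum_j\lambda_j^2\min\{v_j^2,w_j^2\}\le2\sum_j\lambda_j|s_j|\le16D^2 .
\]
In the two cases above, $|\psi_j(0+)|$ is at most $|X_j^v||b_j|$ and $\norm{X_j^u}|v_j|$, respectively. Hence $|\psi(0)|\le M^{1/2}\norm X\le4MD$.

Integration by parts gives $\int rf=f(0)T(0)+\int Tf'$ for every Lipschitz function $f$. With $f=r-\psi$ we obtain
\begin{equation}\label{eq:split}
\cL=\tfrac12\langle X,\cG\rangle-\psi(0)T(0)+r(0)T(0)+\int T\,(r'-\varphi).
\end{equation}
Since $|T(0)|\le\frac12\norm\cG$, each of the first two terms on the right is at most $2MD\norm\cG$.

For the third term we also use $|T(0)|\le\cL^{1/2}$. Lemma~\ref{lem:basic}(iii) gives $\cL\le M^2$, and so $\cL^{1/4}=\cL^{1/7}\cL^{3/28}\le M^{1/2}D$. By Lemma~\ref{lem:pointwise},
\[
|r(0)T(0)|\le(2M\norm\cG)^{1/2}\,(\tfrac12\norm\cG)^{1/2}\,\cL^{1/4}\le MD\norm\cG .
\]

For the fourth term, write $\{|r'|>\Lambda\}$, up to a finite set, as a union of at most $H+1\le2H$ disjoint intervals on which $r$ is affine. Let $h_i$ be their lengths. The integral of $r^2$ over the $i$-th interval is at least $\Lambda^2h_i^3/12$. By H\"older's inequality,
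\[
\Bigl(\sum_ih_i\Bigr)^3\le4H^2\sum_ih_i^3\le\frac{48H^2\cL}{\Lambda^2}=48D^3\le(4D)^3 .
\]
By Lemmas~\ref{lem:pointwise} and~\ref{lem:trunc}, the fourth term is therefore at most $8MD\norm\cG$. Adding the four bounds in \eqref{eq:split} yields $\cL\le13MD\norm\cG$.
\end{proof}

\section{Convergence rates for gradient flow processes}\label{sec:gf}

A \emph{GF process} is a continuous function $\Theta\colon[0,\infty)\to\R^{3H+1}$ with $\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\dd s$ for all $t\ge0$. By \cite[Lemmas 3.2 and 3.5]{CJRR}, every GF process satisfies
\begin{equation}\label{eq:ito}
V(\Theta_t)=V(\Theta_0)-8\int_0^t\cL(\Theta_s)\dd s,\qquad
\cL(\Theta_t)=\cL(\Theta_0)-\int_0^t\norm{\cG(\Theta_s)}^2\dd s .
\end{equation}
Combining these identities with Theorem~\ref{thm:loj} gives rates for arbitrary initializations.

\begin{theorem}\label{thm:gf}
In Setting~\ref{set}, let $M\ge1$ and $K=13MH^{4/7}$, and let $\Theta$ be a GF process with $V(\Theta_0)\le M$. Then $\Theta_t$ converges to a point $\Theta_\infty$ with $\cL(\Theta_\infty)=0$, and for all $t>0$
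\begin{equation}\label{eq:rates}
\cL(\Theta_t)\le\min\Bigl\{\frac M{4t},\Bigl(\frac{21K^2}t\Bigr)^{7/5}\Bigr\},\qquad
\norm{\Theta_t-\Theta_\infty}\le\min\Bigl\{2M^{1/2},\,105K\Bigl(\frac{21K^2}t\Bigr)^{1/5}\Bigr\}.
\end{equation}
The right-hand sides are at most $CM^3\delta(t)^2/t$ and $CM^3\delta(t)$, respectively, for a universal constant $C$.
\end{theorem}

The constants are chosen so that the same bounds will hold for GD.

\begin{proof}
Write $L_t=\cL(\Theta_t)$. By \eqref{eq:ito}, $V(\Theta_t)\le M$, the function $L$ is non-increasing, and $8tL_t\le M$. If $L$ reaches zero, then the process is constant from then on by Lemma~\ref{lem:basic}(ii). For almost every $t$ with $L_t>0$, \eqref{eq:ito} and Theorem~\ref{thm:loj} give
\[
\tfrac{\mathrm d}{\mathrm dt}L_t^{-5/7}\ge\frac5{7K^2},\qquad -\tfrac{\mathrm d}{\mathrm dt}L_t^{1/7}\ge\frac{\norm{\cG(\Theta_t)}}{7K}.
\]
Hence $L_t\le(7K^2/(5t))^{7/5}$ and $\int_t^\infty\norm{\cG(\Theta_s)}\dd s\le7KL_t^{1/7}$. In particular, $\Theta_t$ converges to a zero of $\cL$. Since $\{V\le M\}$ has diameter $2M^{1/2}$, we obtain \eqref{eq:rates}. The last claim follows from $K^{7/5}=(13M)^{7/5}H^{4/5}$.
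\end{proof}

\section{Convergence rates for gradient descent processes}\label{sec:gd}

A \emph{GD process} with learning rate $\gamma>0$ is a sequence with $\Theta_{n+1}=\Theta_n-\gamma\cG(\Theta_n)$ for all $n\in\N_0$. We need discrete substitutes for the two identities in \eqref{eq:ito}. The first is Lemma~\ref{lem:lyap}. The second, Lemma~\ref{lem:descent}, requires more care, because the curvature of $\cL$ is unbounded near points with $u_j=0$ and $v_j\neq0$.

\subsection{Lyapunov estimates and invariant sets}

\begin{lemma}\label{lem:lyap}
In Setting~\ref{set}, let $\Theta$ be a GD process such that $\eta=1-\gamma(1+\frac23V(\Theta_0))$ is positive. Then $V(\Theta_n)$ is non-increasing and $8\gamma\eta\sum_{n=0}^\infty\cL(\Theta_n)\le V(\Theta_0)$. If $\gamma\le(4V(\Theta_0)+2)^{-1}$, then $\eta\ge\frac12$.
\end{lemma}

\begin{proof}
Expanding the squares in $V$ and using Lemma~\ref{lem:basic}(i)--(ii), we find for every $\theta$ that
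\[
V(\theta-\gamma\cG)=V-8\gamma\cL+\gamma^2\bigl(\norm\cG^2+|\cG^c|^2\bigr)\le V-8\gamma\bigl[1-\gamma(1+\tfrac23V)\bigr]\cL .
\]
By induction, $V(\Theta_{n+1})\le V(\Theta_n)-8\gamma\eta\,\cL(\Theta_n)$ for all $n$. Summing over $n$ gives the bound on the risks. The last claim follows from $1+\frac23V\le\frac12(4V+2)$.
\end{proof}

\begin{lemma}\label{lem:cone}
In Setting~\ref{set}, let $\Theta$ be a GD process with $\gamma\le(4V(\Theta_0)+2)^{-1}$. Fix $j$, and let $d_n$ be the value of $\norm{u_j}^2-v_j^2$ at $\Theta_n$. If $d_0\ge0$, then $d_n\ge0$ for all $n$. If $d_0>0$, then $\inf_nd_n>0$.
\end{lemma}

\begin{proof}
Evaluate $u_j$, $v_j$, and $g_j$ at $\Theta_n$, and put $e_n=4\gamma^2\norm{g_j}^2$. By \eqref{eq:G},
\[
d_{n+1}=d_n+4\gamma^2\bigl(v_j^2\norm{g_j}^2-\langle u_j,g_j\rangle^2\bigr)\ge(1-e_n)\,d_n .
\]
Lemmas~\ref{lem:basic} and~\ref{lem:lyap} give $e_n\le\frac{16}3\gamma^2\cL(\Theta_n)\le\frac{16}3(\frac9{50})^2<\frac15$ and $\sum_ne_n<\infty$. Hence all factors $1-e_n$ are positive, and so is their infinite product.
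\end{proof}

\subsection{A descent inequality}

\begin{lemma}\label{lem:descent}
In Setting~\ref{set}, let $\theta\in\R^{3H+1}$ and $0<\gamma\le(4V(\theta)+2)^{-1}$. Suppose that for some $\kappa\ge1$
\begin{equation}\label{eq:ratio}
|v_j|\le\kappa\norm{u_j}\ \text{ for all }j\qquad\text{and}\qquad\kappa\norm r_\infty\le\tfrac9{50}(4V(\theta)+1).
\end{equation}
Then $\cL(\theta-\gamma\cG(\theta))\le\cL(\theta)-\frac\gamma{15}\norm{\cG(\theta)}^2$. For $\theta\in\cD_M$, condition \eqref{eq:ratio} holds with $\kappa=1$.
\end{lemma}

\begin{proof}
The last claim follows from Lemma~\ref{lem:basic}(iii). Let $\Delta=-\gamma\cG(\theta)$, with components $\Delta u_j$, $\Delta v_j$, and $\Delta c$. Mark quantities evaluated at $\theta+\Delta$ by a superscript $+$, and put $\sigma_j(x)=\sigma(\langle u_j,\bar x\rangle)$. We estimate both terms in
\begin{equation}\label{eq:expand}
\cL^+-\cL=2\int r\,(r^+-r)+\int(r^+-r)^2 .
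\end{equation}

For the second term we write
\[
r^+-r=\Delta c+\sum_j\Bigl[\Delta v_j\,\frac{\sigma_j+\sigma_j^+}2+\frac{v_j+v_j^+}2\,(\sigma_j^+-\sigma_j)\Bigr].
\]
The function $\sigma$ is $1$-Lipschitz, $\int\norm{\bar x}^2=\frac43$, and $V^+\le V$ by Lemma~\ref{lem:lyap}. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{eq:quad}
\int(r^+-r)^2\le\bigl(1+\tfrac23(V+V^+)\bigr)\norm\Delta^2\le(1+\tfrac43V)\norm\Delta^2 .
\end{equation}

For the first term, let $k_j=\sigma_j^+-\one_{I_j}\langle u_j^+,\bar x\rangle$. This function equals $|\langle u_j^+,\bar x\rangle|$ on the symmetric difference of $I_j$ and $I_j^+$ and vanishes elsewhere. We have
\[
r^+-r=\Bigl[\Delta c+\sum_j\bigl(\Delta v_j\,\sigma_j+v_j\one_{I_j}\langle\Delta u_j,\bar x\rangle\bigr)\Bigr]+\sum_j\bigl(\Delta v_j(\sigma_j^+-\sigma_j)+v_jk_j\bigr).
\]
The integral of $2r$ times the expression in square brackets is $\langle\cG,\Delta\rangle=-\gamma\norm\cG^2$. We claim that
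\begin{equation}\label{eq:kink}
\norm{u_j}\int k_j\le\sqrt2\,\norm{\Delta u_j}^2 .
\end{equation}
This is trivial if $u_j=0$ or $u_j^+=0$. Otherwise, let $\beta\in[0,\pi]$ be the angle between these vectors. The unit vectors $e$ for which $\langle u_j,e\rangle$ and $\langle u_j^+,e\rangle$ have opposite signs form two antipodal arcs of length $\beta$. The integral of $|\langle u_j^+,e\rangle|$ over either arc is $\norm{u_j^+}(1-\cos\beta)$. Substitute $x=\tan\phi$ with $\phi\in[0,\pi/4]$, so that $\norm{\bar x}\dd x=(\cos\phi)^{-3}\dd\phi\le2\sqrt2\dd\phi$. No two of the directions $\bar x/\norm{\bar x}$ are antipodal, so $\int k_j\le2\sqrt2\,\norm{u_j^+}(1-\cos\beta)$. Since $\norm{\Delta u_j}^2\ge2\norm{u_j}\norm{u_j^+}(1-\cos\beta)$, this proves \eqref{eq:kink}.

Using \eqref{eq:ratio}, \eqref{eq:kink}, and the inequalities $\frac4{\sqrt3}yz\le\frac{10}3y^2+\frac25z^2$ and $\frac25+2\sqrt2\le\frac{10}3$, we obtain
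\begin{align*}
2\int r\,(r^+-r)+\gamma\norm\cG^2&\le\norm r_\infty\sum_j\Bigl(\tfrac4{\sqrt3}|\Delta v_j|\norm{\Delta u_j}+2\sqrt2\,\kappa\norm{\Delta u_j}^2\Bigr)\\
&\le\tfrac{10}3\kappa\norm r_\infty\norm\Delta^2\le\tfrac35(4V+1)\norm\Delta^2 .
\end{align*}
Insert this and \eqref{eq:quad} into \eqref{eq:expand}. The result follows because
\[
1+\tfrac43V+\tfrac35(4V+1)\le\tfrac{14}{15}(4V+2)\le\tfrac{14}{15}\gamma^{-1}.\qedhere
\]
\end{proof}

\subsection{Convergence rates for the risks and the iterates}

\begin{theorem}\label{thm:gd}
In Setting~\ref{set}, let $M\ge1$ and $K=13MH^{4/7}$. Let $\Theta$ be a GD process with $\Theta_0\in\cD_M$ and $\gamma\le(4V(\Theta_0)+2)^{-1}$. Then
\begin{enumerate}[(i)]
\item for all $n\in\N_0$ we have $\Theta_n\in\cD_M$ and $\cL(\Theta_{n+1})\le\cL(\Theta_n)-\frac\gamma{15}\norm{\cG(\Theta_n)}^2$,
\item $\Theta_n$ converges to a zero $\Theta_\infty$ of $\cL$, and $\norm{\Theta_n-\Theta_\infty}\le105K\cL(\Theta_n)^{1/7}$ for all $n\in\N_0$,
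\item for all $n\in\N$, the quantities $\cL(\Theta_n)$ and $\norm{\Theta_n-\Theta_\infty}$ obey the bounds in \eqref{eq:rates} with $t=\gamma n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from Lemmas~\ref{lem:lyap}, \ref{lem:cone}, and~\ref{lem:descent}. Write $L_n=\cL(\Theta_n)$. Since $L_n$ is non-increasing, Lemma~\ref{lem:lyap} gives $4\gamma nL_n\le M$. If $L_n=0$, then the process is constant from step $n$ on. If $L_{n+1}>0$, then the convexity of $y\mapsto y^{-5/7}$, item (i), and Theorem~\ref{thm:loj} give
\[
L_{n+1}^{-5/7}-L_n^{-5/7}\ge\tfrac57L_n^{-12/7}(L_n-L_{n+1})\ge\frac\gamma{21K^2}.
\]
Hence $L_n\le(21K^2/(\gamma n))^{7/5}$ for all $n\in\N$. If $L_n>0$, then the concavity of $y\mapsto y^{1/7}$ similarly gives
\begin{equation}\label{eq:length}
L_n^{1/7}-L_{n+1}^{1/7}\ge\tfrac17L_n^{-6/7}(L_n-L_{n+1})\ge\frac{\norm{\Theta_{n+1}-\Theta_n}}{105K}.
\end{equation}
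Summing \eqref{eq:length} proves (ii). Together with the bound $2M^{1/2}$ on the diameter of $\cD_M$, these estimates prove (iii).
\end{proof}

\subsection{Arbitrary and random initializations}

\begin{cor}\label{cor:general}
In Setting~\ref{set}, let $\Theta$ be a GD process with $\gamma\le(4V(\Theta_0)+2)^{-1}$. Suppose that, for every neuron $j$ with $|v_j|>\norm{u_j}$ at $\Theta_0$, the values of $u_j$ along the process do not accumulate at $0$. Then $\Theta_n$ converges to a zero $\Theta_\infty$ of $\cL$, and
\[
\cL(\Theta_n)=O(n^{-7/5}),\qquad\norm{\Theta_n-\Theta_\infty}=O(n^{-1/5}).
\]
\end{cor}

\begin{proof}
Let $M=\max\{V(\Theta_0),1\}$. By the hypothesis and Lemmas~\ref{lem:lyap} and~\ref{lem:cone}, there is $\kappa\ge1$ such that the first condition in \eqref{eq:ratio} holds at $\Theta_n$ for all large $n$. Since $\cL(\Theta_n)\to0$, Lemmas~\ref{lem:basic}(ii) and~\ref{lem:pointwise} show that $\norm r_\infty\to0$ along the process. So the second condition in \eqref{eq:ratio} also holds for all large $n$, and Lemma~\ref{lem:descent} applies from some step $N$ on. The proof of Theorem~\ref{thm:gd}(ii)--(iii) uses only this descent inequality, Lemma~\ref{lem:lyap}, and the bound $V\le M$. It therefore applies to $(\Theta_{N+n})_{n\in\N_0}$.
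\end{proof}

The bounds in Theorem~\ref{thm:gd} are uniform over $\cD_M$. If $\gamma\le(4M+2)^{-1}$, they therefore hold pathwise and in expectation for every random initialization with values in $\cD_M$. The condition on the output weights often holds without any rescaling. For example, let all parameters be independent, with $w_j$ and $b_j$ uniform on $[-1,1]$ and $v_j$ uniform on $[-H^{-1/2},H^{-1/2}]$. Then it holds with probability $(1-\frac\pi{12H})^H\ge1-\frac\pi{12}>0.73$.

\section{Matching lower bounds}\label{sec:lower}

By Theorem~\ref{thm:gd}(ii), a GD process that starts in $\cD_1$ with risk $D^7/H^4$ ends within distance $O(D)$ of its starting point. Proposition~\ref{prop:far} shows that this order is attained. We deduce from it the lower bounds for GD and GF and the optimality of Theorem~\ref{thm:loj}.

\subsection{Initializations with small risk and a distant limit}

\begin{prop}\label{prop:far}
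In Setting~\ref{set}, let $H=2m$ with $m\in\N$, let $0<\gamma\le\frac16$, and let $0<D\le\frac1{10}$. Then there is a GD process with learning rate $\gamma$ such that
\[
\Theta_0\in\cD_1,\qquad\cL(\Theta_0)\le\frac{D^7}{6m^4},\qquad\norm{\Theta_\infty-\Theta_0}\ge\frac D9 .
\]
\end{prop}

\begin{proof}
\emph{Step 1: A family of ANNs.} For $(\xi,\zeta)\in\R^m\times\R^m$ put $\nu_i=\max\{|\xi_i|,|\zeta_i|\}$. Let $\Xi$ be the closed unit ball of the norm $N(\xi,\zeta)=\frac1m\sum_i\nu_i$. On $\Xi$ define $\eta=1-N(\xi,\zeta)$ and, for $i=1,\dots,m$,
\[
\tau_i=\nu_i+\frac{\eta}{(1+\nu_i)^2},\quad h_i=\frac Dm(\tau_i+\xi_i),\quad a_i=\frac{D^2}m(\tau_i-\xi_i),\quad p_i=\frac12\Bigl(1+\frac{\zeta_i}{\tau_i}\Bigr),
\]
with $p_i=\frac12$ if $\tau_i=0$. Then $h_i,a_i\ge0$ and $p_i\in[0,1]$. The products $p_ih_i$ and $p_ia_i$ are continuous on $\Xi$, because $h_i=a_i=0$ where $\tau_i=0$. Put $z_0=a_{m+1}=p_{m+1}=0$ and
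\[
z_i=h_1+\dots+h_i,\qquad y_i=z_{i-1}+p_ih_i,\qquad A_i=p_ia_i+(1-p_{i+1})a_{i+1}.
\]
From $(1+\nu_i)^{-2}\ge1-2\nu_i$ we get $\frac13(\nu_i+\eta)\le\tau_i\le\nu_i+\eta$. Since $\sum_i(\nu_i+\eta)=m$, it follows that
\begin{equation}\label{eq:size}
\frac{z_m}D+\frac1{D^2}\sum_ia_i=\frac2m\sum_i\tau_i\in\Bigl[\frac23,2\Bigr].
\end{equation}
In particular, $z_m\le\frac15$ and $\sum_iA_i\le\sum_ia_i\le\frac1{50}$.

Let $\omega_i=(A_i+\frac1{16m})^{1/2}$ for $i<m$, and let $\omega_m=\frac13$. Define a continuous map $\theta\colon\Xi\to\R^{3H+1}$ by $c=\alpha$ and
\[
(w_i,b_i,v_i)=\sqrt{a_i}\,(-1,y_i,1),\qquad(w_{m+i},b_{m+i},v_{m+i})=(-\omega_i,\ \omega_iz_i,\ -A_i/\omega_i)
\]
for $i=1,\dots,m$. Every neuron satisfies $|b_j|\le|w_j|$ and $|v_j|\le|w_j|$, and the latter inequality is strict for $j>m$. Hence $V\le3\norm w^2\le3(\frac2{50}+\frac1{16}+\frac19)\le1$, and $\theta(\Xi)\subseteq\cD_1$.

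\emph{Step 2: The risk on this family.} On $[0,1]$ the residual of $\theta(\xi,\zeta)$ is
\[
r(x)=\sum_{i=1}^ma_i\bigl[\sigma(y_i-x)-(1-p_i)\sigma(z_{i-1}-x)-p_i\sigma(z_i-x)\bigr].
\]
The $i$-th summand is a hat function supported in $[z_{i-1},z_i]$. It vanishes if $\tau_i=0$. Otherwise, since $\tau_i\le1+\nu_i$, its maximal absolute value is
\[
a_ih_ip_i(1-p_i)=\frac{D^3}{m^2}\,\frac{(\tau_i^2-\xi_i^2)(\tau_i^2-\zeta_i^2)}{4\tau_i^2}\le\frac{D^3}{m^2}\,\frac{\tau_i^2-\nu_i^2}4\le\frac{\eta D^3}{2m^2(1+\nu_i)} .
\]
As $h_i\le2D(1+\nu_i)/m$, we conclude that
\begin{equation}\label{eq:familyrisk}
\cL(\theta(\xi,\zeta))=\sum_{i=1}^m\frac{h_i}3\bigl(a_ih_ip_i(1-p_i)\bigr)^2\le\frac{\eta^2D^7}{6m^4}.
\end{equation}
On $\partial\Xi$ we have $\eta=0$. So $\theta(\partial\Xi)$ consists of zeros of $\cL$, which are fixed points of GD.

\emph{Step 3: A topological argument.} Let $\Pi\colon\cD_1\to\cD_1$ be the map $\Theta_0\mapsto\Theta_\infty$. Each map $\Theta_0\mapsto\Theta_n$ is continuous on $\cD_1$ by Lemma~\ref{lem:basic} and Theorem~\ref{thm:gd}(i). These maps converge uniformly by Theorem~\ref{thm:gd}(iii), so $\Pi$ is continuous. By Lemma~\ref{lem:cone}, $\Pi\circ\theta$ takes values in the set $U$ of parameter vectors with $u_j\ne0$ for all $j>m$.

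For $u\in\R^2$ let $\ell(u)$ be the length of $\{x\in[0,1]\colon\langle u,\bar x\rangle>0\}$. The function $\ell$ is bounded, and it is continuous away from $0$. On $U$ we can therefore define continuous functions by $Z_0=0$, $Z_i=\ell(u_{m+i})$, and
\[
\Psi_i=Z_i-Z_{i-1}-\frac{v_i^2}D,\qquad\Psi_{m+i}=\norm{u_i}\bigl(2\ell(u_i)-Z_{i-1}-Z_i\bigr),\qquad i=1,\dots,m.
\]
At $\theta(\xi,\zeta)$ we have $Z_i=z_i$, $\Psi_i=2D\xi_i/m$, and $\Psi_{m+i}=\norm{u_i}h_i(2p_i-1)$. The last number is a nonnegative multiple of $\zeta_i$. Since $\Pi\circ\theta=\theta$ on $\partial\Xi$, the continuous map $f=\Psi\circ\Pi\circ\theta\colon\Xi\to\R^{2m}$ satisfies
\[
\langle f(\xi,\zeta),(\xi,\zeta)\rangle\ge0\qquad\text{on }\partial\Xi .
\]
It follows that $f$ has a zero. Otherwise, Brouwer's theorem would give a fixed point of $-f/N(f)\colon\Xi\to\partial\Xi$, and the scalar product would be negative there. Fix a zero $(\xi,\zeta)$ of $f$ and put $\Theta_0=\theta(\xi,\zeta)$. By \eqref{eq:familyrisk}, it remains to bound $\norm{\Theta_\infty-\Theta_0}$ from below.

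\emph{Step 4: The limit is far away.} In this step $u_j$, $w_j$, $b_j$, $v_j$, and $Z_i$ refer to $\Theta_\infty$, while $a_i$ and $z_i$ refer to $\Theta_0$. We know that $\Psi(\Theta_\infty)=0$ and $\cL(\Theta_\infty)=0$.

Suppose first that $Z_m\ge\frac12$. Then $\frac12w_{2m}+b_{2m}\ge0$. At $\Theta_0$ this expression equals $\frac13(z_m-\frac12)\le-\frac1{10}$. Hence $\norm{\Theta_\infty-\Theta_0}\ge\frac1{5\sqrt5}\ge\frac D9$.

Suppose now that $Z_m<\frac12$. The equations $\Psi_i=0$ give $Z_i-Z_{i-1}=v_i^2/D$, so $0=Z_0\le\dots\le Z_m<\frac12$. We claim that $v_1=\dots=v_m=0$. Assume that $v_i\ne0$ for some $i\le m$. Then $u_i\ne0$, because $\Theta_\infty\in\cD_1$. The equation $\Psi_{m+i}=0$ now shows that $\ell(u_i)$ is the midpoint of the nonempty interval $(Z_{i-1},Z_i)$. So neuron $i$ has a nontrivial kink at a point $x_0\in(0,1)$ whose distance from $\{0,1\}$ is $\ell(u_i)$.

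For any other neuron $j$ with $v_j\ne0$, the number $\ell(u_j)$ is either some $Z_k$ or the midpoint of another nonempty interval $(Z_{k-1},Z_k)$. It is thus less than $\frac12$ and different from $\ell(u_i)$. If this neuron has a kink in $(0,1)$, then the kink has distance $\ell(u_j)$ from $\{0,1\}$ and is not $x_0$. Hence the residual of $\Theta_\infty$ is not differentiable at $x_0$. This contradicts $\cL(\Theta_\infty)=0$ and proves the claim.

The claim gives $Z_m=0$, and so $b_{2m}\le0$. Comparing the coordinates $v_1,\dots,v_m$ and $b_{2m}$ of $\Theta_\infty$ with those of $\Theta_0$, we obtain
\[
\norm{\Theta_\infty-\Theta_0}\ge\max\Bigl\{\bigl(\textstyle\sum_ia_i\bigr)^{1/2},\ \tfrac13z_m\Bigr\}.
\]
By \eqref{eq:size}, $\sum_ia_i\ge D^2/3$ or $z_m\ge D/3$. In either case the right-hand side is at least $D/9$.
\end{proof}

\subsection{Optimality of the convergence rates}

A neuron with $(w_j,b_j,v_j)=0$ stays at $0$ under GD and does not affect the other parameters. Hence a GD process of width $2m$ can be regarded as one of any width $H\ge2m$.

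\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that the following holds in Setting~\ref{set} for all $H\ge2$.
\begin{enumerate}[(i)]
\item If $0<\gamma\le\frac16$, $n\in\N$, and $t=\gamma n\ge1$, then some GD process with learning rate $\gamma$ and $\Theta_0\in\cD_1$ satisfies $\cL(\Theta_n)\ge c_0\delta(t)^2/t$ and $\norm{\Theta_n-\Theta_\infty}\ge c_0\delta(t)$.
\item If $t\ge1$, then some GF process with $\Theta_0\in\cD_1$ satisfies $\cL(\Theta_t)\ge c_0\delta(t)^2/t$ and $\norm{\Theta_t-\Theta_\infty}\ge c_0\delta(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $m=\min\{\lfloor H/2\rfloor,\lfloor t^{1/4}\rfloor\}\ge1$ and $D=\frac1{10}(m^4/t)^{1/5}$. Since $m\ge\frac13\min\{H,t^{1/4}\}$, we have $\frac1{30}\delta(t)\le D\le\frac1{10}$. Take the GD process of width $2m$ from Proposition~\ref{prop:far}. The Cauchy--Schwarz inequality and Theorem~\ref{thm:gd}(i) give
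\[
\norm{\Theta_n-\Theta_0}^2\le n\gamma^2\sum_{k=0}^{n-1}\norm{\cG(\Theta_k)}^2\le15\,t\,\cL(\Theta_0)\le\frac{5tD^7}{2m^4}=\frac{5D^2}{2\cdot10^{5}}\le\Bigl(\frac D{18}\Bigr)^2 .
\]
Hence $\norm{\Theta_n-\Theta_\infty}\ge D/18$. Theorem~\ref{thm:gd}(ii), applied with width $2m$ and $M=1$, then yields
\[
\cL(\Theta_n)\ge\frac{D^7}{(18\cdot105\cdot13)^7(2m)^4}.
\]
Since $D^7/m^4=10^{-5}D^2/t$ and $D\ge\delta(t)/30$, this proves (i).

For (ii), let $\Theta^{(k)}$, for integers $k\ge6t$, be the GD process from (i) with $\gamma=t/k$ and $n=k$. Interpolate it linearly, placing its $i$-th iterate at time $it/k$. The iterates lie in the compact set $\cD_1$, on which $\cG$ is bounded and uniformly continuous. By the Arzel\`a--Ascoli theorem, a subsequence of the interpolants converges locally uniformly to a function $\Theta\colon[0,\infty)\to\cD_1$. Passing to the limit in the summed recursion shows that $\Theta$ is a GF process. The bound in Theorem~\ref{thm:gd}(iii) is uniform in $k$, so $\Theta^{(k)}_\infty\to\Theta_\infty$ along this subsequence. Since also $\Theta^{(k)}_k\to\Theta_t$, both inequalities in (i) pass to the limit.
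\end{proof}

Finally, neither the exponent nor the power of $H$ in Theorem~\ref{thm:loj} can be lowered.

\begin{cor}\label{cor:lojopt}
In Setting~\ref{set}, let $H\ge2$, $\beta\in(0,1)$, and $K>0$. Suppose that $\cL^\beta\le K\norm\cG$ on $\cD_1$. Then $\beta\ge\frac67$. If $\beta=\frac67$, then $K\ge\frac1{945}\lfloor H/2\rfloor^{4/7}$.
\end{cor}

\begin{proof}
Let $m=\lfloor H/2\rfloor$, $\gamma=\frac16$, and $0<D\le\frac1{10}$, and take the GD process from Proposition~\ref{prop:far}. The argument for \eqref{eq:length}, with the exponent $1-\beta$ in place of $\frac17$, gives
\[
\frac D9\le\norm{\Theta_\infty-\Theta_0}\le\frac{15K}{1-\beta}\,\cL(\Theta_0)^{1-\beta}\le\frac{15K}{1-\beta}\Bigl(\frac{D^7}{m^4}\Bigr)^{1-\beta}.
\]
Letting $D\to0$ shows that $7(1-\beta)\le1$. For $\beta=\frac67$ the inequality reads $m^{4/7}\le945K$.
\end{proof}

\end{document}
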